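# Lower Bounds in Fixed Dimension for Finite Convergence under Augmented Weak Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Wang and Zhang introduced augmented weak sharpness in order to obtain finite convergence for variational inequalities whose solution sets need not be convex. We study how many evaluations of the mapping this convergence requires. The feasible set is compact, convex and known, the mapping is Lipschitz, and the solution set is augmented weak sharp relative to every feasible sequence, with normalized modulus $1/\kappa$. The projection method then terminates after $O(\kappa^2\ln\kappa)$ evaluations. We prove that, for each $\varepsilon>0$, every deterministic algorithm needs $\kappa^{2-\varepsilon}$ evaluations in the worst case, for large $\kappa$ and in a dimension that depends only on $\varepsilon$. If the solution set is convex, $O(n^2\ln\kappa)$ evaluations suffice in dimension $n$. If it is a graph, over a coordinate projection of the feasible set, with slope and curvature at most $\omega$, then for large $\omega\kappa$ the lower bound is $(\omega\kappa)^{2-\varepsilon}$, and $O(n(\omega\kappa)^2\ln^2\kappa)$ evaluations suffice. For randomized algorithms we prove the lower bounds with exponent $1-\varepsilon$.

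**Keywords:** variational inequality problem; augmented weak sharpness; finite convergence; oracle complexity; fixed dimension

## 1. Introduction

Let $S\subset\mathbb R^n$ be closed and convex, and let $F:S\to\mathbb R^n$. The problem $VIP(F,S)$ asks for a point $\bar x\in S$ with

$$\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in S.$$

Its solution set is denoted by $\bar S$.

Criteria for a feasible sequence to reach $\bar S$ in finitely many steps were given by Burke and Moré [1] under non-degeneracy, and by Marcotte and Zhu [2] and Xiu and Zhang [3] under weak sharpness. Zhao, Wang and Zhang [4] replaced these hypotheses by augmented weak sharpness, which requires neither monotonicity of $F$ nor convexity of $\bar S$. Under it, a feasible sequence converges finitely exactly when the projection of $-F$ onto the tangent cone tends to zero along the sequence. The notion was extended to equilibrium problems in [5].

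The criterion of [4] does not say when termination occurs. For weakly sharp monotone problems, iteration bounds are known [6]. Moreover, cutting-plane methods solve monotone problems at a cost polynomial in the dimension and in the logarithm of the inverse accuracy. Anagnostides, Farina, Sandholm and Zhang [7] proved the same for all Lipschitz problems with a Minty solution. As Theorem 1 below shows, augmented weak sharpness is a sharp Minty inequality at the *nearest* solution. One may therefore hope to improve [4] to a termination bound of this logarithmic kind.

We show that this is possible when $\bar S$ is convex, and impossible in general. In a sufficiently large fixed dimension, no deterministic algorithm improves the exponent of the projection method by more than $\varepsilon$. This holds even though the algorithm knows $S$ completely. We also determine the exponent when $\bar S$ is a nearly flat graph, where the relevant quantity is the ratio of its slope and curvature to the sharpness modulus.

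The closest earlier lower bounds are of two types. Guille-Escuret et al. [8] proved that gradient descent is optimal under a restricted secant inequality and an upper error bound. That inequality, like the aiming condition of [9], is imposed at a nearest minimizer. Their bound requires the dimension to exceed the number of steps, so it does not exclude cutting-plane methods. Lower bounds in fixed dimension are known for Brouwer fixed points [10] and for stationary points [11], where the optimality of gradient descent was established recently [12,13]. Those problems carry no sharpness hypothesis.

Our construction uses the hidden path of Hirsch, Papadimitriou and Vavasis [10], and the device of running a ridge beside a valley from Fearnley et al. [14]. It has two further ingredients. One is a potential that is chosen after the evaluations have been made. The other is a single convex set that contains a possible solution set for every such potential.

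Section 2 defines the modulus and proves the upper bounds. Section 3 constructs the hard problems. Section 4 proves the main result, Theorem 3, and draws its consequences.

We use the following notation. Norms are Euclidean, and $B$ is the closed unit ball. For a closed set $K$, $P_K$ is the projection onto $K$, $T_K$ is the tangent cone, and $\hat N_K$ is the regular normal cone, written $N_K$ when $K$ is convex. The polar cone is $K^\circ$. We put $\delta(x)=\operatorname{dist}(x,\bar S)$.

## 2. The Modulus of Augmented Weak Sharpness

**Definition 1** ([4], Definition 4). A closed solution set $\bar S$ is *augmented weak sharp* relative to $\{x^i\}\subset S$ if $K=\{i\mid x^i\notin\bar S\}$ is finite, or if there are $H:\bar S\to2^{\mathbb R^n}$ and $\alpha>0$ such that

(a) $\alpha B\subset H(z)+[T_S(z)\cap\hat N_{\bar S}(z)]^\circ$ for all $z\in\bar S$;

(b) for all choices of $z^i\in P_{\bar S}(x^i)$ and $v^i\in H(z^i)$,
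$$\limsup_{i\in K,\ i\to\infty}\frac{\langle F(x^i)-v^i,x^i-z^i\rangle}{\|x^i-z^i\|}\ge0.$$

To compare algorithms, we impose this hypothesis for every feasible sequence. It then has a simple form.

**Theorem 1.** *A nonempty closed solution set $\bar S$ is augmented weak sharp relative to every sequence in $S$ if and only if there is $\alpha>0$ with*

$$\langle F(x),x-z\rangle\ge\alpha\|x-z\|,\quad\forall x\in S,\ \forall z\in P_{\bar S}(x).\tag{1}$$

**Proof of Theorem 1.** If (1) holds, take $H\equiv\alpha B$.

If it fails for every $\alpha$, there are $x^i\notin\bar S$ and $z^i\in P_{\bar S}(x^i)$ such that $g^i=(x^i-z^i)/\|x^i-z^i\|$ satisfies $\langle F(x^i),g^i\rangle<1/i$. We have $g^i\in T_S(z^i)\cap\hat N_{\bar S}(z^i)$. For any $H$ and $\alpha$ satisfying (a), decomposing $\alpha g^i$ gives $v^i\in H(z^i)$ with $\langle v^i,g^i\rangle\ge\alpha$. The upper limit in (b) is then at most $-\alpha$. □

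If $\nu\in N_S(x)$, then $\langle\nu,x-z\rangle\ge0$ for $z\in S$. Hence (1) gives the following quantitative form of the criterion in [4]:

$$x\in S,\quad\nu\in N_S(x),\quad\|F(x)+\nu\|<\alpha\quad\Longrightarrow\quad x\in\bar S.\tag{2}$$

**Definition 2.** Let $S$ be compact and convex with diameter at most $1$, and let $\kappa\ge2$. The class $\mathcal F(S,\kappa)$ consists of the $1$-Lipschitz mappings $F:S\to B$ that satisfy (1) with $\alpha=1/\kappa$.

A problem with diameter $D$, Lipschitz constant $L$ and $\|F\|\le M$ rescales to this form with $\kappa=\max\{M,LD\}/\alpha$.

An *algorithm* knows $S$ and the parameters of the class. It chooses points $x^1,x^2,\ldots\in S$, each depending arbitrarily on the values of $F$ at the earlier points. Its *cost* is the first index $i$ with $x^i\in\bar S$. It can recognize this event from $F(x^i)$. Only evaluations of $F$ are counted.

**Definition 3.** Fix $d<n$, known to the algorithm, and let $U$ be the projection of $S$ onto the first $d$ coordinates. A set $Z\subset S$ is *$\omega$-flat* if $Z=\{(u,\Gamma(u))\mid u\in U\}$, where $\Gamma$ is differentiable and both $\Gamma$ and $D\Gamma$ are $\omega$-Lipschitz on $U$.

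The first lemma is a standard property of sets of positive reach [15].

**Lemma 1.** *Let $Z\subset S$ be $\omega$-flat, with $\omega\operatorname{diam}S\le1/2$. Then $P_Z$ is single-valued and $2$-Lipschitz on $S$. For $x\in S$, $z=P_Z(x)$ and $z'\in Z$,*

$$\langle x-z,z'-z\rangle\le\frac\omega2\|x-z\|\,\|z'-z\|^2.\tag{3}$$

**Proof of Lemma 1.** For any nearest point $z$, (3) follows from first-order optimality over the convex set $U$ and Taylor's formula. Let $z'$ be nearest to $x'\in S$. Adding the two instances of (3) gives
$$\|z-z'\|^2-\langle x-x',z-z'\rangle\le\tfrac12\|z-z'\|^2.$$
Thus $\|z-z'\|\le2\|x-x'\|$. □

The second lemma combines the classical centerpoint argument with a fixed point theorem. A related choice of balanced queries was used for contractions in [16].

**Lemma 2.** *Let $K_1,\ldots,K_N$ be known nonempty closed convex subsets of the compact convex set $S$, and let $i_*$ be an unknown index. Suppose a procedure, given $x\in S$, either finds a solution or returns $v$ with $\langle v,x-P_{K_{i_*}}(x)\rangle>0$. Then a solution can be found with at most $(n+1)\ln N+1$ calls.*

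**Proof of Lemma 2.** Let $\mathcal I$ be the set of indices consistent with the previous answers. Put
$$M(x)=\bigcap_{\mathcal J\subset\mathcal I,\ |\mathcal J|>n|\mathcal I|/(n+1)}\operatorname{conv}\{P_{K_i}(x)\mid i\in\mathcal J\}.$$
Any $n+1$ of these sets $\mathcal J$ share an index, so $M(x)\neq\emptyset$ by Helly's theorem. The mapping $M$ has convex values in $S$ and a closed graph. Kakutani's theorem gives $x\in M(x)$.

Call the procedure at this $x$. At most $n|\mathcal I|/(n+1)$ indices in $\mathcal I$ satisfy $\langle v,x-P_{K_i}(x)\rangle>0$, since otherwise $x$ would be a convex combination of the corresponding projections. The index $i_*$ always survives, so at most $(n+1)\ln N$ calls are unsuccessful. □

**Theorem 2.** *Problems in $\mathcal F(S,\kappa)$ can be solved deterministically at the following costs:*

(a) *at most $2\kappa^2\ln(7\kappa)+3$ in general;*

(b) *at most $2n(n+1)\ln(1+4\kappa)+1$ if $\bar S$ is convex;*

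(c) *$O(n(\omega\kappa)^2\ln^2\kappa)$ if $\bar S$ is $\omega$-flat and $1/\kappa\le\omega\le1/2$.*

**Proof of Theorem 2.** Put $\alpha=1/\kappa$.

(a) We use geometrically decreasing steps, as in [17]. If $\delta(x)\le r$ and $x^+=P_S(x-\alpha rF(x))$, then (1) gives
$$\delta(x^+)^2\le\delta(x)^2-2\alpha^2r\delta(x)+\alpha^2r^2\le(1-\alpha^2)r^2.$$
The last inequality follows by checking the endpoints $\delta(x)=0$ and $\delta(x)=r$. After $\lceil2\kappa^2\ln(7\kappa)\rceil$ steps we have $\delta(x)\le\alpha/7$.

Now put $x'=P_S(x-F(x))$. Solutions are fixed by this $2$-Lipschitz map, so $\|x'-x\|\le3\delta(x)$. The vector $\nu=x-F(x)-x'$ belongs to $N_S(x')$, and $\|F(x')+\nu\|\le6\delta(x)<\alpha$. By (2), $x'\in\bar S$.

(b) We count the convex sets that can occur as $\bar S$. Let $z$ lie in the relative interior of $\bar S$, and let $E$ be the set of minimizers of $\langle F(z),\cdot\rangle$ on $S$. Then $\bar S\subset E$. By (2) with $\nu=-F(z)$, every point of $E$ at distance less than $\alpha$ from $z$ is a solution.

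It follows that $\operatorname{aff}E=\operatorname{aff}\bar S$, so $E=S\cap\operatorname{aff}\bar S$ does not depend on $z$. Varying $z$ shows that $\bar S$ is relatively open in $E$. It is also closed, and hence $\bar S=E=S\cap\operatorname{aff}\bar S$.

Let $(F',\bar S',z')$ be another such triple, with $\|z-z'\|+\|F(z)-F'(z')\|<\alpha$. Apply (2) to $F$ with $\nu=-F'(z')$. It shows that the points of $\bar S'$ near $z'$ lie in $\bar S$. Thus $\operatorname{aff}\bar S'\subset\operatorname{aff}\bar S$, and by symmetry $\bar S'=\bar S$.

Distinct solution sets therefore give pairs $(z,F(z))$ that are $\alpha/\sqrt2$-separated in a ball of radius $\sqrt2$ in $\mathbb R^{2n}$. There are at most $(1+4\kappa)^{2n}$ of them. Apply Lemma 2 to these sets, with $v=F(x)$.

(c) Put $\lambda=\alpha/(8\omega)\le1/8$. Given $x\in S$, iterate the contraction $y\mapsto P_S(x-\lambda F(y))$. With $O(\ln\kappa)$ evaluations we obtain
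$$x^+=P_S(x-\lambda F(y)),\qquad\|x^+-y\|\le\alpha/2,\qquad\|x^+-x\|\le\lambda.$$
Suppose $x^+\notin\bar S$, and put $z=P_{\bar S}(x^+)$ and $g=(x^+-z)/\delta(x^+)$. Since $x-x^+-\lambda F(y)\in N_S(x^+)$, (1) gives $\langle g,x-x^+\rangle\ge\lambda\alpha/2$. By Lemma 1,
$$\delta(x)\ge\langle g,x-P_{\bar S}(x)\rangle\ge\frac{\lambda\alpha}2+\delta(x^+)-2\omega\lambda^2=\delta(x^+)+\frac{\alpha^2}{32\omega}.$$
So $\lfloor192(\omega\kappa)^2\rfloor+1$ such steps either find a solution or produce $x'$ with $\delta(x')<\delta(x)-6\omega$.

Fix $u_0\in U$. Choose a maximal family of $\omega$-flat subsets of $S$ whose values $\Gamma(u_0)$ are $\omega$-separated, and let $K_1,\ldots,K_N$ be their convex hulls. Then $N\le(1+2/\omega)^n$. Each $\Gamma$ stays within $\omega$ of $\Gamma(u_0)$, so some $K_{i_*}$ is within Hausdorff distance $3\omega$ of $\bar S$.

Consequently $\operatorname{dist}(x',K_{i_*})<\operatorname{dist}(x,K_{i_*})$. By convexity of the squared distance, $\langle x-x',x-P_{K_{i_*}}(x)\rangle>0$. Apply Lemma 2 with $v=x-x'$. □

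## 3. A Family of Hard Problems

Throughout this section, $m$ is a positive even integer, and
$$k=4m+2,\qquad d=k+3,\qquad T=R^m,$$
where the integer $R$ is sufficiently large in terms of $m$. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $m$. They may change from line to line.

We first construct a field $g$ that, at all evaluated points, is positively correlated with the gradient of some function $f$. We then encode $f$ in the shape of a solution set.

### 3.1. A Valley and a Ridge

Write points of $\mathbb R^d$ as $(s,q,a)\in\mathbb R\times\mathbb R^{k+1}\times\mathbb R$. Fix a smooth step function $\varphi$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,1)$, is convex near $0$, and satisfies $\varphi(t)+\varphi(1-t)=1$. For small $\epsilon>0$, convexity gives

$$\varphi(t)\le\epsilon\varphi'(t),\quad\forall t\le\epsilon.\tag{4}$$

Fix smooth functions $\pi_0,\pi_1,\pi_2$ of $a$, constant near $\pm\infty$, with the following properties.

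- $\pi_0'<-\max\varphi'$ on $[0,7]$, and $\pi_0'=0$ on $[8,9]$.
- $\pi_1<\pi_0$ on $[0,5)$, and $\pi_1=\pi_0$ on $[5,\infty)$. The derivative $\pi_1'$ is zero on $[0,1]\cup[3,4]$, positive on $(1,3)$, and negative on $(4,5]$.
- $\pi_2=\pi_1$ on $(-\infty,2]$, while $\pi_2<\pi_1$ and $\pi_2'>0$ on $(2,9]$.

They can be chosen in this order, taking $\pi_0\ge2$ and $\pi_1(2)=0$. Define
$$W_0=\pi_0(a)+\varphi(a-6)\frac{s^2+\|q\|^2}{1+s^2+\|q\|^2},$$
$$\Omega=\{s\ge-2,\ \|q\|\le2\}\cap\{s\le1\ \text{or}\ a\le5\}.$$

**Lemma 3.** *There are $c_0>0$, smooth functions $V,\chi$, and a smooth vector field $X$ with the following properties. The maps $V,\chi,X$ are supported in $\Omega$, and they and their derivatives of each order are bounded. Let $\theta$ be differentiable, and put $f_\theta=W_0-V+\chi\theta(s)$. At each point of $\Omega$ where $0\le a\le9$ and $\theta(s),\theta'(s)\in[0,c_0]$,*

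$$\langle\nabla W_0+X,\nabla f_\theta\rangle\ge c\big(\|\nabla f_\theta\|+\theta'(s)\big).\tag{5}$$

*Moreover, $\partial_af_\theta\le0$ for $a\in[0,1]$, and $\partial_af_\theta\ge0$ for $a\in[8,9]$.*

**Proof of Lemma 3.** Put
$$\tau=\varphi(s+2)\varphi(2-\|q\|),\quad\zeta=\varphi(1-s),\quad E=\pi_0-\pi_1+\zeta(\pi_1-\pi_2),$$
and let $V=\tau E$ and $W=W_0-V$. For $0\le a\le9$ we have $E\ge0$. We claim that, in this range, the critical points of $W$ lie in the valley $K_1$ or the ridge $K_2$:
$$K_1=\{s\ge-1,\ \|q\|\le1,\ a\le1\},\qquad K_2=\{s\ge1,\ \|q\|\le1,\ 3\le a\le4\}.$$

If $\tau E=0$, then $\nabla V=0$ and $(s,q)\ne0$, so $\nabla W=\nabla W_0\ne0$.

If $E>0$ and $0<\tau<1$, then either $1<\|q\|<2$ and $\langle q,\nabla_qW\rangle>0$, or $-2<s<-1$ and $\partial_sW<0$.

Suppose finally that $E>0$, $\tau=1$ and $a>1$. If $a\le2$ or $s\le0$, then $\partial_aW\ge\pi_2'>0$. If $a>2$ and $0<s<1$, then $\partial_sW>0$. If $s\ge1$, then $a<5$ and $\partial_aW=\pi_1'$, which vanishes only for $a\in[3,4]$. This proves the claim.

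Now consider the $\epsilon$-neighborhoods of $K_1$ and $K_2$, still with $a\ge0$. In both, $E\ge c$, and $\nabla_qW$ is a nonnegative multiple of $q$ that vanishes for $\|q\|\le1$. Near $K_1$,
$$\partial_sW=-E\,\partial_s\tau\le0,\qquad\partial_aW=\pi_1'+O(1-\tau).$$
Near $K_2$,
$$\partial_sW=\tau\varphi'(1-s)(\pi_1-\pi_2)\ge0,\qquad\partial_aW=\pi_1'+O(1-\tau+\zeta).$$
By (4), both error terms are $O(\epsilon\|\nabla_{s,q}W\|)$. Fix $\epsilon$ small. The fields $Y_1=(-1,q,1)$ and $Y_2=(1,q,7-2a)$ then satisfy $\langle Y_i,\nabla W\rangle\ge\|\nabla W\|/2$ in the respective neighborhoods.

Choose smooth cutoffs $\chi_1,\chi_2$ that equal $1$ on these neighborhoods and have disjoint supports in $\Omega\cap\{a<5\}$. Take them independent of $s$ for $s\ge2$. For $a\le1$, take $\chi_1$ independent of $a$ and $\chi_2=0$. Put
$$\chi=\chi_2-\chi_1,\qquad X=-\nabla V+\mu(\chi_1Y_1+\chi_2Y_2),$$
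where $\mu>0$ is small.

Near $K_i$, we have $\nabla f_\theta=\nabla W+(-1)^i\theta'(s)(1,0,0)$. The signs of $\partial_sW$ give $\langle\nabla W,\nabla f_\theta\rangle\ge0$. Also $\langle Y_i,\nabla f_\theta\rangle\ge\|\nabla W\|/2+\theta'$. This proves (5) there.

On the rest of $\Omega\cap\{0\le a\le9\}$, we have $c\le\|\nabla W\|\le C$, by compactness and because $W$ is independent of $s$ there for $s\ge2$. The two vectors in (5) differ from $\nabla W$ by $O(\mu+c_0)$. So (5) holds if $\mu$ and $c_0$ are small.

Lastly, $\partial_af_\theta$ equals $(1-\tau)\pi_0'$ on $[0,1]$ and $\tau\zeta\pi_2'$ on $[8,9]$. □

### 3.2. A Hidden Path

Call $f:\mathbb R^d\to\mathbb R$ *normalized* if $|f|\le1$, $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz. Call $g:\mathbb R^d\to\mathbb R^d$ *normalized* if $\|g\|\le1$ and $g$ is $1$-Lipschitz. Put
$$U'=\{\|(s,q)\|\le2R,\ 0\le a\le9\},\qquad U=U'/(3R)\subset B.$$
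A point $u\in U$ is *$\gamma$-regular* for $(g,f)$ if

$$\langle g(u),\nabla f(u)\rangle\ge R^{-15}\big(\|\nabla f(u)\|+\gamma\big)\quad\text{and}\quad u-\nabla f(u)\in U.\tag{6}$$

**Lemma 4.** *There is a random normalized pair $(g,f_*)$, taking finitely many values, with the following property. Let a deterministic procedure evaluate $g$ adaptively at $u^1,\ldots,u^T\in U$. With probability at least $9/10$, both of the following hold:*

(a) *all the points $u^i$ are $T^{-1}$-regular for $(g,f_*)$;*

(b) *there is a normalized $f$, which may depend on these points, such that all of them are $T^{-1/2}$-regular for $(g,f)$.*

**Proof of Lemma 4.** We work on $U'$ and rescale at the end.

*The path.* Fix a smooth embedding $\Phi:(\mathbb R/10\mathbb Z)\times[-3,3]\to\mathbb R^2$ that is the identity on $[-3,3]^2$. Its image is a closed track with a straight portion. Let $\beta_0=0$, and let $\beta_1,\ldots,\beta_T$ be independent and uniform in $\mathbb Z^k\cap RB$. Writing $q=(q_0,q')\in\mathbb R\times\mathbb R^k$, put
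$$\beta(s)=\sum_{j=1}^T\varphi(s-10j+5)(\beta_j-\beta_{j-1}),\qquad\Psi(s,q,a)=(\Phi(s,q_0),\ \beta(s)+q',\ a).$$
Consider the condition

$(A_j)$: $\|\beta_j-\beta_i\|\ge\sqrt R$ for $0\le i<j$, and the segment $[\beta_{j-1}-\beta_{i-1},\ \beta_j-\beta_i]$ misses $6B$ for $1\le i<j$.

Under $(A_1),\ldots,(A_j)$, the map $\Psi$ embeds $\{-3<s<10j+1,\ \|q\|<3\}$. Indeed, two distinct points with the same image would have $s-s'\in10\mathbb Z\setminus\{0\}$ and $\|\beta(s)-\beta(s')\|<6$. Up to sign, this difference is one of the points, or lies on one of the segments, listed in the conditions.

In this case define $g_j$ as $\nabla W_0$ plus the push-forward under $\Psi$ of $\varphi(10j-s)X$, extended by zero. It depends only on $\beta_1,\ldots,\beta_j$. Set $g=g_T$. If some $(A_j)$ fails, set $g=0$ and $f_*=0$.

*The end of the path is not found.* Consider an auxiliary run in which the $j$th answer is $g_j(u^j)$. Then $u^1,\ldots,u^j$ are determined before $\beta_j$ is drawn. Let $b^i\in\mathbb R^k$ be the middle block of $u^i\in\mathbb R^2\times\mathbb R^k\times\mathbb R$. We also require

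$(B_j)$: $\|\beta_j-b^i\|\ge\sqrt R$ for $i\le j$, and $[\beta_{j-1}-b^i,\ \beta_j-b^i]$ misses $6B$ for $i<j$.

The run is stopped if a condition fails. Suppose all the conditions hold before step $j$. Each distance requirement at step $j$ fails with probability $O(R^{-k/2})$. Each segment has length at most $4R$, and its first endpoint is already fixed and has norm at least $\sqrt R$. If the segment meets $6B$, its second endpoint lies within $O(\sqrt R)$ of the line through $0$ and the first endpoint. This has probability $O(R^{-(k-1)/2})$.

The total failure probability is therefore $O(T^2R^{-(k-1)/2})=O(R^{-1/2})$, which is at most $1/10$.

Assume that no condition fails. On the support of $g_T-g_i$, the middle block is within distance $2$ of the polygonal path $\beta_i,\ldots,\beta_T$. Hence $g_T(u^i)=g_i(u^i)$, and the auxiliary run is the actual run. Also, by $(B_T)$, no $u^i$ lies in $\Psi(\Omega\cap\{10T-1\le s\le10T\})$.

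*The potential.* Put
$$f=W_0+\big[\varphi(10T-s)(\chi\theta-V)\big]\circ\Psi^{-1},$$
with the second term extended by zero. For (a), take $\gamma=1/T$ and $\theta(s)=c_0(s+3)/(20T)$. This defines $f_*$ from the path alone.

For (b), take $\gamma=T^{-1/2}$. For each $u^i\in\Psi(\Omega\cap\{s\le10T\})$, let $s_i$ be the $s$-coordinate of $\Psi^{-1}(u^i)$. Put
$$\theta(s)=c_0\int_{-\infty}^s\max_i\,(\gamma-|t-s_i|)_+\,dt,$$
where an empty maximum is zero. Then $0\le\theta\le c_0T\gamma^2=c_0$.

In both cases $\theta$ and $\theta'$ lie in $[0,c_0]$ on the relevant interval, $\theta'$ is $c_0$-Lipschitz, and $\theta'(s_i)\ge c\gamma$. The first two derivatives of $\Psi$ and $\Psi^{-1}$ are $O(R)$. Consequently $|f|\le C$, both $\nabla f$ and $g$ are bounded by $CR$, and both are $CR^2$-Lipschitz.

Near each point of $\Omega$, either $\Psi$ is the identity or $W_0$ depends on $a$ alone. Thus, at an evaluated point in the tube, $f\circ\Psi=f_\theta$ locally, and $g$ is the push-forward of $\nabla W_0+X$. By (5),
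$$\langle g,\nabla f\rangle\ge cR^{-1}(\|\nabla f\|+\gamma).$$
At an evaluated point outside the tube, $g=\nabla f=\nabla W_0$. Such a point has $1\le\|(s,q)\|\le2R$, so $cR^{-3}\le\|\nabla W_0\|\le C$. At every evaluated point, therefore,
$$\langle g,\nabla f\rangle\ge cR^{-6}(\|\nabla f\|+\gamma).$$

Furthermore, $u^i-\lambda\nabla f(u^i)\in U'$ for $0\le\lambda\le R^{-2}$. The displacement is $O(1/R)$. Near the top and bottom of $U'$, the derivative $\partial_af$ has the signs given in Lemma 3. Near the lateral boundary, $f=W_0$ and $\nabla_{s,q}f$ is a nonnegative multiple of $(s,q)$.

Replacing $f$ by $R^{-5}f(3R\,\cdot)$ and $g$ by $R^{-4}g(3R\,\cdot)$ gives normalized maps that satisfy (6). □

### 3.3. The Feasible Set and the Mapping

Let $0<\omega\le1/2$ and $\gamma\in\{T^{-1/2},T^{-1}\}$. Put

$$\sigma=R^{-3},\qquad h=R^{-22}\gamma=R^{-I},\qquad A=\omega R^{-22},\qquad\eta=\omega R^{-26}.\tag{7}$$

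Here $I\le m+22$ is an integer, and $A^2\le\eta\le A$.

Let $\mathcal V$ be a maximal $\sigma$-separated subset of the unit sphere of $\mathbb R^k$, and let $Y=\operatorname{conv}\mathcal V$. Every unit vector is within $\sigma$ of $\mathcal V$. Hence $0\in Y$ and $|\mathcal V|\ge c\sigma^{1-k}\ge10T$. The identity $1-\langle\xi,\xi'\rangle=\|\xi-\xi'\|^2/2$ for unit vectors gives

$$r-\langle\xi,y\rangle\ge\frac\sigma2\|y-r\xi\|,\quad\forall r\ge0,\ y\in rY,\ \xi\in\mathcal V.\tag{8}$$

Let $b$ be the tensor product of centered cubic B-splines on $\mathbb R^d$. It is nonnegative, of class $C^2$, and supported in $[-2,2]^d$. For every affine function $L$, it satisfies $\sum_{l\in\mathbb Z^d}L(l)b(u-l)=L(u)$.

Let $j$ range over the pairs $(i,\mathcal C)$, where $0\le i\le I$ and $\mathcal C$ is a coset of $6\mathbb Z^d$ in $\mathbb Z^d$. There are $(I+1)6^d$ such pairs, a number independent of $R$. Define
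$$\rho_j=R^{-i},\qquad\psi_j(u)=\eta R^3\rho_j^2\sum_{l\in\mathcal C}b(u/\rho_j-l).$$
For large $R$,

$$0\le\psi_j\le A,\qquad\|\nabla\psi_j\|\le A\rho_j,\qquad\|\nabla^2\psi_j\|\le A.\tag{9}$$

The cubes $\rho_j(l+[-3,3)^d)$, $l\in\mathcal C$, tile $\mathbb R^d$. We call them the *$j$-cells*. The function $\psi_j$ vanishes near their boundaries.

**Lemma 5.** *For each normalized $f$ there are maps $\xi_j:\mathbb R^d\to\mathcal V$, constant on every $j$-cell, such that*
$$\tilde f=\sum_j\psi_j\,(\xi_j)_1\quad\text{satisfies}\quad\|\nabla\tilde f-\eta\nabla f\|\le C\eta h.$$
*Here $(\cdot)_1$ denotes the first coordinate.*

**Proof of Lemma 5.** Start with $r_0=f$. At level $i$, put $\rho=R^{-i}$, and suppose that $|r_i|\le R^3\rho^2$ and that $\nabla r_i$ is $C$-Lipschitz. For each $l\in\mathbb Z^d$, choose a vertex $\xi\in\mathcal V$ such that $a_l=R^3\rho^2(\xi)_1$ is within $\rho^2$ of $r_i(\rho l)$. Assign this vertex to the cell of level $i$ centered at $\rho l$, and put
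$$r_{i+1}=r_i-\sum_la_l\,b(\cdot/\rho-l).$$

Fix $u$, and let $L$ be the affine Taylor polynomial of $r_i$ at $u$. Then
$$r_{i+1}=(r_i-L)-\sum_l\big(a_l-L(\rho l)\big)b(\cdot/\rho-l).$$
Only boundedly many terms are nonzero near $u$, and their coefficients are $O(\rho^2)$. Hence $|r_{i+1}|\le C\rho^2\le R^3(\rho/R)^2$ and $\|\nabla r_{i+1}\|\le C\rho$, and $\nabla r_{i+1}$ is $C$-Lipschitz.

The constants are enlarged only $I+1$ times, so they remain independent of $R$. Finally, $\eta f-\tilde f=\eta r_{I+1}$. □

**Example 1.** Write $x=(u,v,y,t)$, where $u\in\mathbb R^d$, $v=(v_j)_j$ with $v_j\in\mathbb R^k$, $y\in\mathbb R^k$, and $t\in\mathbb R$. Put
$$\hat v_j=\frac{\rho_j}{h}v_j,\qquad e=t-A\|u\|^2,\qquad\ell=\sum_j(\hat v_j)_1,$$
and define

$$S=\Big\{x\ \Big|\ u\in U,\ \ A\|u\|^2\le t\le A,\ \ \hat v_j\in(\psi_j(u)+e)Y\ \ \forall j,\ \ y\in(1+\ell)Y\Big\}.\tag{10}$$

The first three constraints imply $\|v\|,|\ell|\le CA$. By (9), each $\psi_j+e$ is concave. Since $0\in Y$, the set $S$ is convex. It is compact, with diameter at most $3$. The number of coordinates is

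$$n=d+k(I+1)6^d+k+1.\tag{11}$$

Now let $f$ be normalized and let $w\in\mathcal V$. With $\xi_j$ and $\tilde f$ from Lemma 5, put
$$z(u)=(u,\Gamma(u))=\Big(u,\ \Big(\frac h{\rho_j}\psi_j(u)\xi_j(u)\Big)_j,\ (1+\tilde f(u))w,\ A\|u\|^2\Big),\qquad Z=z(U).$$
Then $Z\subset S$, and $Z$ is $CA$-flat by (9). The derivative of the $v$-block of $\Gamma$ is $O(Ah)$. The set $S$ itself depends on neither $f$ nor $w$.

For a normalized $g$, define
$$F_0(x)=(g(u)-2Au,\ 0,\ 0,\ 1).$$
Let $Q$ be the closed set of points $x\in S$ such that $u$ is $\gamma$-regular for $(g,f)$ and

$$\langle y,w\rangle\le1-\sigma^2/10.\tag{12}$$

The next lemma shows that $F_0$, which does not involve $w$, agrees on $Q$ with a problem whose solution set is $Z$.

**Lemma 6.** *In Example 1, every point of $Q$ has distance at least $\sigma^2/20$ from $Z$. There is a $CR^{13}$-Lipschitz mapping $F$ on $S$, with $\|F\|\le C$, such that $F=F_0$ on $Q$, $\bar S=Z$, and (1) holds with $\alpha=\eta h/3$.*

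**Proof of Lemma 6.** In this proof write $P=P_Z$ and $\delta(x)=\operatorname{dist}(x,Z)$. By Lemma 1, $P$ is $2$-Lipschitz on $S$.

*Step 1: a sharp mapping with solution set $Z$.* On the $j$-cell centered at $\rho_jl$, put $\vartheta_j(u)=\min\{1,\ 3-\|u/\rho_j-l\|_\infty\}$. Both $\vartheta_j$ and $\vartheta_j\xi_j$ are $C/\rho_j$-Lipschitz, and $\vartheta_j=1$ wherever $\psi_j>0$. For a parameter $\bar u\in U$, define
$$\Lambda_{\bar u}(x)=e+h\sum_j\vartheta_j(\bar u)\big[\psi_j(u)+e-\langle\xi_j(\bar u),\hat v_j\rangle\big]+h\big[1+\ell-\langle w,y\rangle\big].$$
This function is concave in $x$ and vanishes at $z(\bar u)$. Each of its terms is nonnegative on $S$.

Let $x\in S$, and put $r=\Lambda_u(x)/(h\sigma)$. Then $e\le r$. If $\psi_j(u)>0$, (8) gives $\|\hat v_j-\psi_j(u)\xi_j(u)\|\le3r$. If $\psi_j(u)=0$, the same bound follows from $\|\hat v_j\|\le e$. Hence $|\ell-\tilde f(u)|\le Cr$. Also $\|y-(1+\ell)w\|\le2r$ by (8). Since $h\le\rho_j$, these bounds give

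$$\Lambda_u(x)\ge ch\sigma\|x-z(u)\|\ge ch\sigma\,\delta(x).\tag{13}$$

Let $G(x)$ be the gradient $\nabla_x\Lambda_{\bar u}(x)$, evaluated with $\bar u=u$. Its $v_j$-block is $\rho_j\big((1,0,\ldots,0)-\vartheta_j(u)\xi_j(u)\big)$. In the other blocks, each $\vartheta_j$ carries the factor $h\le\rho_j$. So $G$ is bounded by $C$ and is $C$-Lipschitz. Concavity gives

$$\langle G(z(\bar u)),x-z(\bar u)\rangle\ge\Lambda_{\bar u}(x)\ge0,\quad\forall x\in S,\ \bar u\in U.\tag{14}$$

The map $z$ is $2$-Lipschitz, so $x$, $z(u)$ and $P(x)$ are within $3\delta(x)$ of each other. By (13) and (14),
$$\begin{aligned}\langle G(x),x-P(x)\rangle&\ge\langle G(z(u)),x-z(u)\rangle+\langle G(P(x)),z(u)-P(x)\rangle-C\delta(x)^2\\&\ge ch\sigma\,\delta(x)-C\delta(x)^2.\end{aligned}$$
For a suitable constant $C_1$, the mapping $F_1(x)=G(x)+C_1(x-P(x))$ therefore satisfies

$$\langle F_1(x),x-P(x)\rangle\ge\eta h\,\delta(x)+\delta(x)^2,\quad\forall x\in S.\tag{15}$$

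By (14), every point of $Z$ solves $VIP(F_1,S)$.

*Step 2: the mapping $F_0$ on $Q$.* Let $x\in Q$, and write $P(x)=z(u')$ and $\Delta=u-u'$. Put $\mu=1+\tilde f(u')-\langle y,w\rangle$. By (7) and (12), $\sigma^2/20\le\mu\le3$. Since $\mu$ is the component along $w$ of the $y$-block of $P(x)-x$, we have $\delta(x)\ge\sigma^2/20$.

The optimality condition for $u'$ reads $u'=P_U(u-\Xi)$, where
$$\Xi=D\Gamma(u')^{\mathsf T}\big(\Gamma(u')-(v,y,t)\big)=O(A^2h)+\mu\nabla\tilde f(u')+2Au'\big(A\|u'\|^2-t\big).$$
The three terms come from the blocks $v$, $y$ and $t$. We have $\big|A\|u'\|^2-t\big|\le e+2A\|\Delta\|$. Lemma 5 and $A^2\le\eta$ now give
$$\|\Xi-\mu\eta\nabla f(u)\|\le C(\eta h+\eta\|\Delta\|+Ae).$$

By (6) and convexity, $u-\mu\eta\nabla f(u)\in U$. As $P_U$ is nonexpansive, the same bound holds for $\|\Delta-\mu\eta\nabla f(u)\|$. Absorbing the term in $\|\Delta\|$, we obtain
$$\|\Delta\|\le C\big(\eta\|\nabla f(u)\|+\eta h+Ae\big),$$
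$$\|\Delta-\mu\eta\nabla f(u)\|\le C\big(\eta^2\|\nabla f(u)\|+\eta h+Ae\big).$$
Using these estimates, $\|\Delta\|\le2$ and (6), we find

$$\begin{aligned}\langle F_0(x),x-P(x)\rangle&=e-A\|\Delta\|^2+\langle g(u),\Delta\rangle\\&\ge(1-CA)e+\eta\Big(\frac{R^{-21}}{20}-CA\Big)\|\nabla f(u)\|+\eta\Big(\frac{R^{-21}\gamma}{20}-Ch\Big)\\&\ge\eta h.\end{aligned}\tag{16}$$

The last inequality follows from (7) for large $R$.

*Step 3: joining the two mappings.* Put $\lambda(x)=\min\{1,R^{13}\operatorname{dist}(x,Q)\}$, with $\lambda\equiv1$ if $Q$ is empty. Define
$$F=(1-\lambda)F_0+\lambda F_1.$$
This mapping has the stated bound and Lipschitz constant. It equals $F_0$ on $Q$ and $F_1$ on $Z$. We claim that $\langle F(x),x-P(x)\rangle\ge\eta h\,\delta(x)/3$ on $S$.

Where $\lambda=1$, this follows from (15). Where $\lambda<1$, there is a point of $Q$ at distance $\lambda R^{-13}$ from $x$. Thus $\delta(x)\ge\sigma^2/40$. The function $\langle F_0(x),x-P(x)\rangle$ is $C$-Lipschitz, so (15) and (16) give
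$$\langle F(x),x-P(x)\rangle\ge(1-\lambda)\eta h-C\lambda R^{-13}+\lambda\Big(\eta h\,\delta(x)+\frac{R^{-12}}{1600}\Big)\ge\frac{\eta h}3\,\delta(x),$$
where we used $\delta(x)\le3$. This proves the claim. In particular, no point outside $Z$ is a solution. Hence $\bar S=Z$, and (1) holds. □

## 4. Lower Bounds for Finite Convergence

**Theorem 3.** *Let $0<\varepsilon<1$. Put $p=2$ for deterministic algorithms and $p=1$ for randomized algorithms. There are integers $d<n$ and a number $\kappa_0$, depending only on $\varepsilon$ and $p$, such that the following holds whenever $0<\omega\le1/2$ and $\omega\kappa\ge\kappa_0$.*

*There is a compact convex set $S\subset\mathbb R^n$ of diameter at most $1$ such that, for every algorithm, some $F\in\mathcal F(S,\kappa)$ has an $\omega$-flat solution set and*
$$\operatorname{dist}(x^i,\bar S)\ge(\omega\kappa)^{-\varepsilon}\quad\text{for all }i\le(\omega\kappa)^{p-\varepsilon}.$$
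*For a randomized algorithm, this event has probability at least $4/5$.*

**Proof of Theorem 3.** Choose an even $m$ so large that
$$\frac m{63+m/p}>p-\varepsilon,\qquad\frac6{63+m/p}<\varepsilon.$$
Put $R=\lfloor(\omega\kappa)^{1/(63+m/p)}\rfloor$ and $\gamma=T^{-1/p}$.

Take the set $S$ of (10), scaled by $1/3$, and replace each mapping $F$ of Lemma 6 by $R^{-14}F(3\,\cdot)$. For large $R$, these mappings are $1$-Lipschitz and bounded by $1$, and their solution sets are $\omega$-flat. They satisfy (1) with modulus
$$R^{-14}\eta h/3\ge\omega R^{-63-m/p}\ge1/\kappa.$$
So they belong to the required class. We describe the runs in the original scale.

First fix a deterministic algorithm. Draw $(g,f_*)$ as in Lemma 4, and draw $w\in\mathcal V$ uniformly and independently. Run the algorithm for $T$ evaluations, answering with $F_0$. Each answer uses one value of $g$, so Lemma 4 applies to this run. The run does not depend on $w$.

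For a given $x\in S$, at most one vertex violates (12). Indeed, distinct vertices $w,w'$ satisfy
$$\langle y,w+w'\rangle\le(1+CA)\sqrt{4-\sigma^2}<2-\sigma^2/5.$$
Since $|\mathcal V|\ge10T$, with probability at least $4/5$ the conclusions of Lemma 4 hold and all $T$ evaluated points satisfy (12).

If $p=2$, fix such an outcome, take $f$ from Lemma 4(b), and construct $F$ by Lemma 6. All the evaluated points lie in $Q$, where $F=F_0$. By induction, the algorithm evaluates the same $T$ points when it is run on $F$. They are all at distance at least $\sigma^2/20$ from $\bar S$.

If $p=1$, construct $F$ from $(g,f_*,w)$. This gives a distribution on finitely many admissible mappings, and it does not depend on the algorithm. By the same argument, every deterministic algorithm stays at distance at least $\sigma^2/20$ from $\bar S$ for $T$ evaluations, with probability at least $4/5$. Averaging over the random choices of a randomized algorithm gives one mapping on which it does so with probability at least $4/5$.

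After scaling, the distance is at least $R^{-6}/60$. By the choice of $m$, for large $\kappa_0$ we have $R^{-6}/60\ge(\omega\kappa)^{-\varepsilon}$ and $T=R^m\ge(\omega\kappa)^{p-\varepsilon}$. □

Taking $\omega=1/2$ gives the first corollary.

**Corollary 1.** *Let $\varepsilon>0$, and let $a(n)$ be any function of the dimension. No deterministic algorithm has cost at most $a(n)\kappa^{2-\varepsilon}$ on all the classes $\mathcal F(S,\kappa)$. No randomized algorithm has expected cost at most $a(n)\kappa^{1-\varepsilon}$ on all of them.*

Theorem 2(c) and Theorem 3 together give the second.

**Corollary 2.** *Let $0\le r<1$, and consider the problems in the classes $\mathcal F(S,\kappa)$ whose solution sets are $\frac12\kappa^{-r}$-flat. The infimum of the exponents $b$ for which they can be solved deterministically at cost $a(n)\kappa^b$, for some function $a$, is exactly $2-2r$.*

**Remark 1.** By (1), the points in Theorem 3 have gap $\max_{y\in S}\langle F(x^i),x^i-y\rangle\ge\kappa^{-1-\varepsilon}$. The lower bound thus applies to approximate solutions as well. In particular, the Minty condition in the polynomial-time theorem of [7] cannot be replaced by augmented weak sharpness when $F$ is accessed through evaluations.

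**Remark 2.** The set $S$ depends on $\kappa$ and $\omega$, but it is fixed before the algorithm is chosen. Projections onto $S$ and its tangent cones, and exact solutions of any subproblem built from the known values of $F$, are all free of charge. Evaluations outside $S$ do not help either, if $F$ is extended by $F\circ P_S$.

## 5. Conclusions

For Lipschitz problems on compact convex sets, augmented weak sharpness relative to all feasible sequences gives termination after $O(\kappa^2\ln\kappa)$ evaluations. For deterministic algorithms, the exponent $2$ cannot be lowered, whatever dependence on the dimension is allowed. The obstruction comes from the nonconvex solution sets that the definition in [4] admits. Convex solution sets need only $O(n^2\ln\kappa)$ evaluations, and for $\omega$-flat ones the cost is governed by $(\omega\kappa)^2$.

Two questions are not settled here. By (11), our dimension is exponential in $1/\varepsilon$, and we do not determine the exponent in any individual dimension. For randomized algorithms, our lower bound excludes a logarithmic dependence on $\kappa$, but it does not match Theorem 2.
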